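\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,framed}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{claim}[theorem]{Claim}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\eps}{\varepsilon}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\W}{\mathcal{W}}
\newcommand{\bP}{\mathbf{P}}
\newcommand{\dist}{\mathrm{dist}}
\newcommand{\Enc}{\mathrm{Enc}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{The Price of Privacy for Low-Sensitivity Queries}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A query has low sensitivity if changing one of the $n$ rows of a dataset moves
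its value by at most $1/n$. Averages have this property, and so do many
nonlinear statistics. For averages, the number of rows needed to answer many
queries with differential privacy has been understood since the work of Bun,
Ullman, and Vadhan (STOC, 2014). For general low-sensitivity queries, a
polynomial gap has separated the known upper and lower bounds.

Concretely, suppose that each row has $d$ bits, and that an
$(\eps,\delta)$-differentially private mechanism must answer $k$
low-sensitivity queries with error $\alpha$, where $k$ is large. How many rows
does it need?

We show that the answer is
$n=\tilde\Theta\big(d\log k\,\log(\eps/\delta)/(\alpha^2\eps^2)\big)$. Both
directions are new:
\begin{enumerate}
\item We prove a lower bound that is linear in $d$ and quadratic in $1/\eps$,
whereas averages cost only $\sqrt d$ and $1/\eps$. It holds even when $\delta$
is a constant fraction of $\eps$.
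\item We give a matching mechanism, which also handles adaptively chosen
queries. It improves the sample complexity of the median mechanism by a factor
of $\log k$.
\end{enumerate}
The lower bound rests on the principle of Bassily et al.\ (STOC, 2016) that a
stable algorithm cannot overfit a nonlinear low-sensitivity query, even one
chosen by a monitor that knows the population. We construct queries for which
accurate answers always lead such a monitor to an overfitted query.
\end{abstract}

\section{Introduction}

Differential privacy was introduced together with a general way to achieve it:
bound the sensitivity of a function and add proportional noise~\cite{DMNS06}.
Nothing else about the function matters. It may be an average, the optimal
cost of a clustering, or the distance from the dataset to some property. This
method answers about $n^2$ queries on a dataset of $n$ rows, after which the
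noise swamps the answers.

More elaborate mechanisms answer exponentially many queries, at a price that
depends on the number of bits $d$ in a row. For \emph{statistical queries},
which are averages of bounded functions of single rows, the price is known.
Private multiplicative weights~\cite{HR10} needs a number of rows proportional
to $\sqrt d$, and fingerprinting codes show that it is
optimal~\cite{BUV14,SU16,LT25}.

Exponentially many general low-sensitivity queries can also be answered, by
boosting~\cite{DRV10} or by the median mechanism~\cite{RR10} (see
\cite[Chapter 5]{DR14}). These mechanisms need a number of rows proportional
to $d$, and they also depend quadratically on $1/\eps$. De~\cite{De12} showed
that nonlinear queries are harder than statistical queries under \emph{pure}
differential privacy. Under approximate differential privacy, however, the
best lower bounds that we know of are the ones inherited from statistical
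queries. It has therefore been open whether nonlinearity carries a real cost,
or whether the mechanisms from 2010 are wasteful.

We settle this question using an idea from adaptive data analysis. Extending
work of Dwork et al.~\cite{DFHPRR15}, Bassily, Nissim, Smith, Steinke,
Stemmer, and Ullman~\cite{BNSSSU16} showed that a private algorithm cannot
find a low-sensitivity query that distinguishes its sample from the
population. They applied this fact to a \emph{monitor}, an imaginary observer
who knows the population and turns a mechanism's answers into a single query.
Their goal was to certify that mechanisms are accurate. We use a monitor to
certify that accurate mechanisms are not private.

\subsection{Overview of Results}

Throughout, rows come from a finite universe $\X$, and $d=\log_2|\X|\ge1$,
$n\ge2$, and $0<\eps\le1$.

\paragraph{The Lower Bound.}
Our first result concerns a fixed set of queries that the mechanism sees in
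advance. A parameter $\lambda$ trades the error against the probability of
success.

\begin{theorem}[Main Lower Bound]\label{thm:lower}
There are absolute constants $c,C>0$ for which the following holds. Let
$\lambda\ge1$, and suppose that
\begin{equation}\label{eq:side}
k\ge(nd)^2,\qquad d\ge C\eps\ln(nd),\qquad n\ge C\lambda\ln(k)/\eps .
\end{equation}
Set
\[
\psi=\min\left\{1,\ \frac1\eps\sqrt{\frac{\lambda\,d\ln k}{n\ln(nd)}}\right\}.
\]
There are at most $k$ low-sensitivity queries on $\X^n$, and a distribution
over datasets, such that every $(\eps,\delta)$-differentially private
mechanism answers all the queries to within $c\psi/\ln(e/\psi)$ with
probability at most
\[
400\,\lambda e^{\lambda}\,\frac{\delta}{\eps}+\frac1k .
\]
\end{theorem}

For $\lambda=1$ the probability of success is $O(\delta/\eps)+1/k$. When
$\delta/\eps$ is below a small constant, we may also take
$\lambda=\frac12\ln(\eps/\delta)$, and the probability of success remains
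below $1/2$. The second condition in~\eqref{eq:side} holds once $|\X|$ exceeds
a fixed polynomial in $n$.

\paragraph{The Upper Bound.}
Our second result allows the queries to be chosen adaptively.

\begin{theorem}[Matching Mechanism]\label{thm:upper}
Let $0<\delta\le\eps/e$ and $0<\beta<1$, and put $h=n\ln|\X|+\ln(2/\beta)$.
There is an $(\eps,\delta)$-differentially private mechanism that, on every
dataset and with probability at least $1-\beta$, answers $k$ adaptively chosen
low-sensitivity queries to within
\[
\frac{800}{\eps n}\sqrt{h\cdot\ln(4kh/\beta)\cdot\ln(\eps/\delta)} .
\]
\end{theorem}

Suppose that $\delta/\eps$ is below a small constant and that~\eqref{eq:side}
holds with $\lambda=\frac12\ln(\eps/\delta)$. Then the two theorems show that
the optimal error is
\[
\min\left\{1,\ \frac1\eps\sqrt{\frac{d\,\log k\,\log(\eps/\delta)}{n}}\right\},
\]
up to a factor of $O(\log^{3/2}(nd))$. Table~\ref{tab} restates this as a
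sample complexity.

\begin{table}[ht]
\centering\small
\renewcommand{\arraystretch}{2.3}
\begin{tabular}{|c|c|c|c|}
\hline
Query Type & Previous Lower Bound & Previous Upper Bound & This Work\\
\hline
Statistical &
$\tilde\Omega\Big(\dfrac{\sqrt d\log k}{\alpha^2\eps}\Big)$ &
$\tilde O\Big(\dfrac{\sqrt d\log k}{\alpha^2\eps}\Big)$ & ---\\
\hline
Low Sensitivity &
$\tilde\Omega\Big(\dfrac{\sqrt d\log k}{\alpha^2\eps}\Big)$ &
$\tilde O\Big(\dfrac{d\log^2k}{\alpha^2\eps^2}\Big)$ &
$\tilde\Theta\Big(\dfrac{d\log k}{\alpha^2\eps^2}\Big)$\\
\hline
\end{tabular}
\caption{Rows needed to answer a large number $k$ of queries with error
$\alpha$. The dependence on $\delta$ is suppressed. The previous lower bound
requires $\delta\ll1/n$, and ours requires only $\delta\ll\eps$.}
\label{tab}
\end{table}

\paragraph{Large Values of $\delta$.}
For statistical queries, the dependence on $d$ disappears when $\delta$ is
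large. Publishing $\delta n$ random rows is $(0,\delta)$-differentially
private and gives error $O(\sqrt{\log(k)/\delta n})$.
Theorem~\ref{thm:lower} shows that low-sensitivity queries admit no such
shortcut. In Section~\ref{sec:apps} we deduce the optimal error under total
variation stability, and we discuss a consequence for adaptive data analysis.

\subsection{Overview of Techniques}

\paragraph{Many Parameters in Short Rows.}
Fingerprinting arguments show that privately estimating $K$ parameters causes
error about $\sqrt K/\eps n$ in each. In the usual construction every row
holds a noisy copy of every parameter, so $K\le d$. We give each row only a
few noisy linear measurements of a parameter vector $\theta\in\R^K$. The
dataset as a whole can then support $K\approx nd$ parameters.

The least-squares estimate of $\theta$ has large sensitivity in the worst
case. On typical datasets, however, its value in each of $k$ fixed directions
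is insensitive to deleting rows. A Lipschitz extension turns these $k$ values
into low-sensitivity queries. This is the step that needs nonlinearity.

\paragraph{A Monitor with a Nonlinear Query.}
An accurate estimate of $\theta$ is correlated with the noise in the dataset.
A standard tracing attack measures this correlation with a sum over the rows.
Such a sum may owe its size to a handful of rows, and a mechanism with large
$\delta$ is allowed to expose a handful of rows.

Our monitor therefore runs one test for each small set $R$ of rows. The test
uses only directions that the rows in $R$ do not measure, and many such
directions exist because each row measures so few. We show that all the tests
succeed at once. Thus the sample can be made to look fresh only by changing a
constant fraction of its rows. The fraction of rows that must be changed is
itself a low-sensitivity query, so the generalization theorem
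of~\cite{BNSSSU16} rules this out.

Two features of that theorem are essential here: it covers nonlinear queries,
and its failure probability $\delta/\eps$ does not grow with $n$. To obtain
the factor $\log(\eps/\delta)$, we also prove a version of it for large
$\eps$.

\paragraph{Paying Only for Progress.}
The median mechanism keeps a set of candidate datasets. It pays for a search
among $k$ queries each time it halves that set. We test the candidates at
several scales, so that a test either is cheap or, when it raises an alarm,
makes much more progress than a halving.

\paragraph{Origins of the Other Ingredients.}
Correlating an estimator with the score of a population comes from the
fingerprinting literature~\cite{BUV14,DSSUV15}, and was applied to regression
in~\cite{CWZ21}. Interactive fingerprinting attacks also discard rows that
have been exposed~\cite{SU15}, but they do so by asking new queries. Group
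privacy was used to capture the dependence on $\delta$ in~\cite{SU16}.
De~\cite{De12} built nonlinear queries from well-separated datasets, and
Lipschitz extensions were used for privacy in~\cite{BBDS13,KNRS13}. Our proof
for large $\eps$ examines the posterior distribution of the sample, as
in~\cite{RRST16,JLNRSS20}. The scales in our mechanism are modeled on Indyk's
data structure for nearest neighbors in $\ell_\infty$~\cite{Ind01}. Charging
privacy only for alarms is the idea behind the sparse vector and target
charging techniques~\cite{DR14,CL23}.

\paragraph{Optimality and Computational Complexity.}
We leave the factor $\log^{3/2}(nd)$ open, and we have not optimized
constants. The lower bound holds for mechanisms of any running time. Like the
median mechanism, ours keeps track of all $|\X|^n$ datasets and is not
efficient.

\section{Preliminaries}

\subsection{Queries and Mechanisms}

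We write $\dist$ for Hamming distance and $\|\cdot\|$ for the Euclidean or
operator norm. A query $q:\X^n\to\R$ is \emph{$\Delta$-sensitive} if
$|q(x)-q(x')|\le\Delta\cdot\dist(x,x')$ for all $x,x'$. It has \emph{low
sensitivity} if $\Delta=1/n$. The error of an answer $a$ on a dataset $x$ is
$|a-q(x)|$. For a distribution $\bP$ on rows, $q(\bP)$ denotes the expectation
of $q$ on a dataset of independent rows drawn from $\bP$.

\subsection{Differential Privacy and Generalization}

\begin{definition}[Differential Privacy~\cite{DMNS06,DR14}]
An algorithm $\M$ is \emph{$(\eps,\delta)$-differentially private}, or
$(\eps,\delta)$-DP, if
$\PP[\M(x)\in E]\le e^\eps\,\PP[\M(x')\in E]+\delta$ for all events $E$ and
all $x,x'$ with $\dist(x,x')=1$. For an interactive mechanism, we require this
of the transcript of its interaction with each analyst.
\end{definition}

This notion is called max-KL stability in~\cite{BNSSSU16}. It is preserved by
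post-processing. It also gives \emph{group privacy}: for datasets at distance
at most $g$, the inequality holds with parameters $(g\eps,\,ge^{g\eps}\delta)$.

\begin{theorem}[{\cite[Theorem 7.2]{BNSSSU16}}]\label{thm:bns}
Let $\eps\in(0,1/3)$, $\delta\in(0,\eps/4)$, and
$N\ge\eps^{-2}\ln(4\eps/\delta)$. Let $\W$ be an $(\eps,\delta)$-DP algorithm
that maps $N$ rows to a $\Delta$-sensitive query. If $\xi\sim\bP^N$ and
$q=\W(\xi)$, then
\[
\PP\big[\,|q(\xi)-q(\bP)|\ge18\eps\Delta N\,\big]<\delta/\eps .
\]
\end{theorem}

\subsection{Gaussian Estimates}

For a standard Gaussian vector $z\in\R^p$ and $t>0$, we use the standard
bounds (see~\cite{LM00})
\begin{equation}\label{eq:chi}
\PP[\|z\|^2\le p/2]\le e^{-p/16},\qquad
\PP[\|z\|^2\ge2p+3t]\le e^{-t}.
\end{equation}
In particular, $\PP[\|z\|\ge2\sqrt p]\le e^{-p/2}$. For a $p\times K$ matrix
$G$ of independent standard Gaussians~\cite{DS01},
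\begin{equation}\label{eq:sv}
\PP\big[\|G\|\ge\sqrt p+\sqrt K+t\big]\le e^{-t^2/2},\qquad
\PP\big[\sigma_{\min}(G)\le\sqrt p-\sqrt K-t\big]\le e^{-t^2/2},
\end{equation}
where the second bound assumes $p\ge K$.

\section{From Stability to Robust Generalization}

In this section we isolate the form of overfitting that our monitor will
detect, and we show that stability prevents it.

\begin{definition}[Enclosing a Sample]
A set $F$ of datasets with $N$ rows \emph{$\rho$-encloses} $\xi$ if $F$
contains every $\xi'$ with $\dist(\xi,\xi')\le\rho N$.
\end{definition}

When $\delta\gg1/N$, a private algorithm can easily find a set of tiny
probability that \emph{contains} its sample, since it can publish one row.
Enclosing the sample is much harder.

\subsection{Warmup: Small $\eps$}

\begin{corollary}\label{cor:warm}
Let $\rho\in(0,1)$, and let $\eps\le\rho/36$, $\delta$, and $N$ be as in
Theorem~\ref{thm:bns}. Let $\W$ be $(\eps,\delta)$-DP and always output a set
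$F$ with $\bP^N(F)\le\rho/2$. If $\xi\sim\bP^N$, then $\W(\xi)$
$\rho$-encloses $\xi$ with probability less than $\delta/\eps$.
\end{corollary}

\begin{proof}
Post-process $F$ into the query $q_F(\xi')=\dist(\xi',F^c)/N$. It is
$1/N$-sensitive, bounded by $1$, and zero outside $F$. Hence
$q_F(\bP)\le\rho/2$. If $F$ $\rho$-encloses $\xi$, then $q_F(\xi)>\rho$, and
so $q_F(\xi)-q_F(\bP)>18\eps$. Now apply Theorem~\ref{thm:bns}.
\end{proof}

\subsection{An Enclosure Lemma for Every $\eps$}

Group privacy will leave us with a large value of $\eps$. We can compensate by
making $F$ exponentially unlikely. As in~\cite{BNSSSU16}, the proof exchanges
one row at a time with an independent copy.

\begin{lemma}[Enclosure Lemma]\label{lem:enclose}
Let $\eps,\delta\ge0$ and $\rho>0$. Let $\W$ be $(\eps,\delta)$-DP, and
suppose that its output $V$ specifies a set $F_V$ with $\bP^N(F_V)\le\gamma$.
If $\xi\sim\bP^N$ and $V=\W(\xi)$, then
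\[
\PP[F_V\ \rho\text{-encloses }\xi]\le(1+e^\eps)^N\gamma+\delta/\rho .
\]
\end{lemma}

\begin{proof}
Fix $i$, and let $\xi_i'\sim\bP$ be independent of everything else. Let
$\mu_i$ be the law of $(\xi_{<i},V,\xi_i)$, and let $\nu_i$ be the law of
$(\xi_{<i},V,\xi'_i)$. Let $V'$ be the output of $\W$ when $\xi_i$ is replaced
by $\xi_i'$. Exchanging $\xi_i$ and $\xi_i'$ shows that $(\xi_{<i},V',\xi_i)$
has law $\nu_i$. Privacy therefore gives $\mu_i(E)\le e^\eps\nu_i(E)+\delta$
for all events $E$. Let $a_i$ be the density of the measure
$\min\{\mu_i,e^\eps\nu_i\}$ with respect to $\mu_i$. Then
\[
0\le a_i\le1,\qquad a_i\,\mu_i\le e^\eps\nu_i,\qquad
\E_{\mu_i}[1-a_i]\le\delta .
\]

We now modify the sample, using independent coins for each $i$. With
probability $a_i(\xi_{<i},V,\xi_i)$ set $\tilde\xi_i=\xi_i$, and otherwise
draw $\tilde\xi_i$ afresh from $\bP$. Then
$\E[\dist(\xi,\tilde\xi)]\le\delta N$.

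Condition on $(V,\xi_{<i},\tilde\xi_{<i})$. The last component is a function
of the first two and of independent coins, so it does not affect the law of
$\xi_i$. The conditional law of $\tilde\xi_i$ is thus at most $e^\eps\bP$ from
keeping the row, plus at most $\bP$ from redrawing it. Averaging over
$\xi_{<i}$ and multiplying over $i$, we find that the law of $\tilde\xi$ given
$V$ is at most $(1+e^\eps)^N\bP^N$. Hence
$\PP[\tilde\xi\in F_V]\le(1+e^\eps)^N\gamma$.

If $F_V$ $\rho$-encloses $\xi$, then either $\tilde\xi\in F_V$ or
$\dist(\xi,\tilde\xi)>\rho N$. By Markov's inequality, the second event has
probability at most $\delta/\rho$.
\end{proof}

\section{From Accuracy to Overfitting}\label{sec:monitor}

We now describe an estimation problem in which every accurate estimate lets a
monitor enclose the sample. The data consist of $N$ \emph{blocks}, each a
vector in $\R^m$. In this section, privacy refers to changing one block.

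Assume that $N\ge400$ and $\lambda\ge1$, and that $K$ and $s$ satisfy
\begin{equation}\label{eq:params}
\frac{Nm}{200}\le K\le\frac{Nm}{100},\qquad
\frac{2^{34}}{N}\le s^2\le\frac{m}{400\lambda N}.
\end{equation}
These conditions imply that $m\ge400$, and that
\begin{equation}\label{eq:conseq}
\frac{K}{Ns^2}\ge2\lambda N\qquad\text{and}\qquad K\ge2^{35}N .
\end{equation}

Let $A$ be an $Nm\times K$ matrix with $A^\top A=NI$, divided into blocks
$A_1,\dots,A_N$ of size $m\times K$. For $R\subseteq[N]$, we write $A_R$ and
$A_{-R}$ for the matrices formed by the blocks inside and outside $R$. The
data are
\begin{equation}\label{eq:model}
y=A\theta+\xi,\qquad \theta\sim\mathcal N(0,s^2I_K),\qquad
\xi=(\xi_1,\dots,\xi_N)\sim\bP^N,\qquad\bP=\mathcal N(0,I_m),
\end{equation}
with $\theta$ and $\xi$ independent. The trivial estimate $0$ has error about
$s\sqrt K$. A private estimator cannot do much better.

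\begin{theorem}[Private Estimation Is Hard]\label{thm:estimation}
Assume~\eqref{eq:params}. If an estimator $\tilde\theta=\tilde\theta(y)$ is
$(\lambda,\delta_0)$-DP, then
\[
\PP\big[\|\tilde\theta-\theta\|\le s\sqrt K/64\big]\le400\,\delta_0+2e^{-N}.
\]
\end{theorem}

\begin{proof}
Call $R\subseteq[N]$ \emph{small} if $|R|\le N/400$. Let $\Pi_R$ be the
orthogonal projection of $\R^K$ onto the kernel of $A_R$. If $R$ is small,
then $\Pi_R$ has rank at least $K-Nm/400\ge K/2$. Define
\[
Z_R(v,\xi')=\ip{\Pi_Rv}{A^\top\xi'}=\sum_{i\notin R}\ip{A_i\Pi_Rv}{\xi'_i}.
\]
This quantity does not depend on the blocks of $\xi'$ in $R$. Our monitor
knows $\theta$ and treats the noise $\xi$ as its sample.

\begin{framed}
\centerline{The monitor $\W_\theta(\xi)$}
\smallskip
\noindent\textbf{Input:} $\xi\in(\R^m)^N$.\\
Run the estimator on $y=A\theta+\xi$, and let $v=\tilde\theta-\theta$.\\
If $\|v\|>s\sqrt K/64$, let $F=\emptyset$.\\
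Otherwise, let $F=\{\xi':Z_R(v,\xi')\ge K/8\text{ for some small }R\}$.\\
\textbf{Output:} $F$.
\end{framed}

For each fixed $\theta$, changing one block of $\xi$ changes one block of $y$.
By post-processing, $\W_\theta$ is $(\lambda,\delta_0)$-DP.

\begin{claim}\label{clm:sound}
The output always satisfies $\bP^N(F)\le e^{-3\lambda N}$.
\end{claim}

\begin{proof}
Fix $v$ with $\|v\|\le s\sqrt K/64$. For $\xi'\sim\bP^N$, the variable
$Z_R(v,\xi')$ is a centered Gaussian with variance at most $Ns^2K/4096$.
By~\eqref{eq:conseq}, it reaches $K/8$ with probability at most
$\exp(-32K/(Ns^2))\le e^{-64\lambda N}$. There are at most $2^N$ sets $R$.
\end{proof}

\begin{claim}\label{clm:complete}
The probability that $\|v\|\le s\sqrt K/64$ and yet $F$ fails to
$\frac1{400}$-enclose $\xi$ is at most $e^{-N}$.
\end{claim}

\begin{proof}
Let $\hat\theta=A^\top y/N$ be the least-squares estimate, and put
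\[
z=\hat\theta-\theta=A^\top\xi/N,\qquad w=\tilde\theta-\hat\theta,\qquad
\omega=A^\top\xi-\theta/s^2 .
\]
Then $z\sim\mathcal N(0,I/N)$ and $v=z+w$. The vectors $\omega$ and $y$ are
jointly Gaussian, and $\E[\omega y^\top]=A^\top-A^\top=0$. Hence $\omega$ is
independent of $y$. It is therefore independent of $w$, which is a function of
$y$ and the estimator's coins. Its covariance is $(N+s^{-2})I\preceq2NI$. For
every $R$ we have
\begin{equation}\label{eq:three}
Z_R(v,\xi)=N\|\Pi_Rz\|^2+\frac{\ip{\Pi_Rw}{\theta}}{s^2}+\ip{\Pi_Rw}{\omega}.
\end{equation}
Consider three bad events.
\begin{enumerate}
\item Either $\|\theta\|>2s\sqrt K$ or $\|z\|>2\sqrt{K/N}$. This has
probability at most $2e^{-K/2}$.
\item For some small $R$, $N\|\Pi_Rz\|^2<K/4$. By~\eqref{eq:chi}, this has
probability at most $2^Ne^{-K/32}$.
\item We have $\|w\|\le s\sqrt K/32$, and $\ip{\Pi_Rw}{\omega}<-K/16$ for some
small $R$. Given such a $w$, each inner product is a centered Gaussian with
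variance at most $Ns^2K/512$. So this event has probability at most
$2^N\exp(-K/(Ns^2))\le2^Ne^{-2N}$.
\end{enumerate}
By~\eqref{eq:conseq}, the three probabilities sum to at most $e^{-N}$.

Suppose that no bad event occurs and that $\|v\|\le s\sqrt K/64$. Since
$s\sqrt N\ge128$, we have $\|z\|\le s\sqrt K/64$, and hence
$\|w\|\le s\sqrt K/32$. Then~\eqref{eq:three} gives
\[
Z_R(v,\xi)\ge K/4-K/16-K/16=K/8\qquad\text{for every small }R .
\]
If $\xi'$ differs from $\xi$ only on a small set $R$, then
$Z_R(v,\xi')=Z_R(v,\xi)\ge K/8$. Thus $\xi'\in F$.
\end{proof}

Apply Lemma~\ref{lem:enclose} for each fixed $\theta$, with $\rho=1/400$ and
$\gamma=e^{-3\lambda N}$. Since $1+e^\lambda\le e^{2\lambda}$, the set $F$
encloses $\xi$ with probability at most $e^{-N}+400\delta_0$. Averaging over
$\theta$ and adding the bound of Claim~\ref{clm:complete} proves the theorem.
\end{proof}

\section{From Estimation to Low-Sensitivity Queries}\label{sec:queries}

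It remains to store $y$ in a dataset over $\X$, and to find low-sensitivity
queries whose answers determine $\theta$. We do this in three steps. We first
choose $A$ so that least squares tolerates deletions. We then encode the
blocks and define the queries. Finally, we recover $\theta$ from the answers.

\subsection{Parameters}

Assume~\eqref{eq:side}, and set
\[
g=\Big\lfloor\frac\lambda\eps\Big\rfloor,\quad
N=\Big\lfloor\frac ng\Big\rfloor,\quad
m=\Big\lfloor\frac{gd}{12\ln(nd)}\Big\rfloor,\quad
\ell=\Big\lfloor\frac{\ln k}4\Big\rfloor,\quad
s^2=\min\Big\{\frac m{400\lambda N},\frac1\ell\Big\}.
\]
Each block will occupy $g$ rows. Let $K$ be the largest multiple of $\ell$
that is at most $Nm/100$.

Condition~\eqref{eq:side} gives $m\ge C\lambda/24-1$ and $N\ge C\ln k-1$. It
also gives $n\ge C$ and $k\ge C^2$. So, when $C$ is large enough, we have
$N\ge400$, condition~\eqref{eq:params} holds, and $\ln k\le5\ell\le N$. Note
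also that $K\le Nm\le nd\le\sqrt k$.

Split the $K$ coordinates into groups of size $\ell$. For each group, choose a
$\frac12$-net of size at most $5^\ell$ in the unit sphere of the corresponding
subspace. Let $U$ be the union of these nets. Then $|U|\le K5^\ell\le k$. The
part of a vector $v$ in any one group has norm at most
$2\max_{u\in U}|\ip uv|$, so
\begin{equation}\label{eq:net}
\|v\|\le2\sqrt{K/\ell}\,\max_{u\in U}|\ip uv|\qquad\text{for all }v\in\R^K .
\end{equation}

We will estimate each $\ip u\theta$ to within a small multiple of $\zeta$,
while tolerating the deletion of $r$ blocks, where
\[
\zeta=\frac{s\sqrt\ell}{1024},\qquad
r=\Big\lfloor\frac{\zeta N}{40\ln(1/\zeta)}\Big\rfloor,\qquad
H=r\ln\frac{eN}r+\ln k .
\]
There are at most $e^H$ pairs $(u,R)$ with $u\in U$ and $|R|\le r$. We have
$128\sqrt{\ell/N}\le\zeta\le2^{-10}$, and it follows that
\begin{equation}\label{eq:r}
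\frac{\zeta N}{80\ln(1/\zeta)}\le r\le\frac N{100},\qquad
H\le\frac{\zeta N}{20}+5\ell\le\frac{\zeta N}{10}.
\end{equation}

\subsection{A Design That Tolerates Deletions}

\begin{lemma}\label{lem:design}
There is an $Nm\times K$ matrix $A$ with $A^\top A=NI$ such that
$\|A_R\|^2\le N/2$ and $\|A_Ru\|^2\le H$ whenever $|R|\le r$ and $u\in U$.
\end{lemma}

\begin{proof}
Let $G$ be an $Nm\times K$ standard Gaussian matrix, and put
$A=\sqrt N\,G(G^\top G)^{-1/2}$. Apply~\eqref{eq:sv} with $t=\sqrt{Nm}/10$.
Except with probability $(2^N+1)e^{-2N}$, we have
$\sigma_{\min}(G)\ge0.8\sqrt{Nm}$ and $\|G_R\|\le0.3\sqrt{Nm}$ for all
$|R|\le N/100$. In that case $\|A_R\|\le\frac38\sqrt N$.

By rotation invariance, $Au$ is distributed as $\sqrt N\,z/\|z\|$ for a
standard Gaussian $z\in\R^{Nm}$. Apply~\eqref{eq:chi} to $z$, and to $z_R$
with $t=2H$. Except with probability $ke^{-Nm/16}+e^{-H}$, every pair $(u,R)$
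satisfies
\[
\|A_Ru\|^2\le\frac2m\,(2rm+6H)=4r+\frac{12H}m\le H .
\]
The last step uses $H\ge5r$ and $m\ge400$. The failure probabilities sum to
less than $1$.
\end{proof}

Fix such a matrix $A$. For $|R|\le r$, let
\[
\hat\theta_{-R}(y)=(A_{-R}^\top A_{-R})^{-1}A_{-R}^\top\,y_{-R}
\]
be the least-squares estimate computed without the blocks in $R$. Since
$A_{-R}^\top A_{-R}\succeq\frac N2I$, this linear map has norm at most
$\sqrt{2/N}$.

\begin{definition}[Typical Pairs]
A pair $(\theta,y)$ is \emph{typical} if the following hold for all $u\in U$
and all $|R|\le r$:
\[
\text{(T1)}\ \ |\ip u\theta|\le7s\sqrt\ell,\qquad
\text{(T2)}\ \ |\ip u{\hat\theta_{-R}(y)-\theta}|\le\zeta,\qquad
\text{(T3)}\ \ \|y\|_\infty\le Nm .
\]
\end{definition}

\begin{lemma}\label{lem:typical}
A pair drawn from~\eqref{eq:model} is typical with probability at least
$1-k^{-2}$.
\end{lemma}

\begin{proof}
Condition (T1) fails with probability at most $2ke^{-49\ell/2}\le2k^{-3}$.
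Each entry of $y$ is a centered Gaussian with variance at most $2N$, so (T3)
fails with probability at most $2Nm\,e^{-Nm^2/4}\le k^{-3}$.

For (T2), recall that $\hat\theta=A^\top y/N$. As with (T1), except with
probability $2k^{-3}$ we have
$|\ip u{\hat\theta-\theta}|\le7\sqrt{\ell/N}\le\zeta/2$ for all $u\in U$.

Next, put $B=A_R^\top A_R$. The errors $\hat\theta_{-R}-\theta$ and
$\hat\theta-\theta$ have covariances $(NI-B)^{-1}$ and $I/N$, and their
cross-covariance is $I/N$. Their difference therefore has covariance
\[
(NI-B)^{-1}-I/N=B(NI-B)^{-1}/N\preceq2B/N^2 .
\]
By Lemma~\ref{lem:design}, $\ip u{\hat\theta_{-R}-\hat\theta}$ is a centered
Gaussian with variance at most $2H/N^2$. Its absolute value exceeds $4H/N$
with probability at most $2e^{-4H}$, and $4H/N\le\zeta/2$ by~\eqref{eq:r}. A
union bound over the pairs $(u,R)$ contributes $2e^{-3H}\le2k^{-3}$. The total
is $7k^{-3}\le k^{-2}$.
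\end{proof}

\subsection{The Queries}

Clip each entry of $y$ to $[-Nm,Nm]$, and round it to the nearest multiple of
$1/(Nm)$. A rounded block takes at most $(nd)^{3m}\le e^{gd/4}$ values.

A Hamming ball of radius $g/10$ in $\X^g$ has at most
$2^{0.47g}|\X|^{g/10}\le|\X|^{0.57g}$ elements. Greedy selection therefore
gives $|\X|^{0.43g}\ge e^{gd/4}$ words at pairwise distance greater than
$g/10$. Assign a different word to each rounded block. Let $\Enc(y)\in\X^n$ be
the concatenation of the $N$ words, padded with fixed rows. Changing one block
of $y$ changes at most $g$ rows of $\Enc(y)$.

Put $\kappa=140s\sqrt\ell/(rg)$. For $u\in U$ and $x\in\X^n$, define
\[
q_u(x)=\frac1{\kappa n}\ \inf_{(\theta',y')\text{ typical}}
\Big\{\ip u{\theta'}+\kappa\cdot\dist\big(x,\Enc(y')\big)\Big\}.
\]
The infimum is finite by (T1). Each function inside it is $\kappa$-sensitive,
so $q_u$ is $1/n$-sensitive on all of $\X^n$.

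\begin{lemma}\label{lem:extension}
If $(\theta,y)$ is typical, then
$|\kappa n\,q_u(\Enc(y))-\ip u\theta|\le3\zeta$ for all $u\in U$.
\end{lemma}

\begin{proof}
Taking $(\theta',y')=(\theta,y)$ shows that the infimum is at most
$\ip u\theta$. For the other direction, let $(\theta',y')$ be typical, and let
$D=\dist(\Enc(y),\Enc(y'))$.

If $D>rg/10$, then $\kappa D>14s\sqrt\ell$. By (T1),
$\ip u{\theta'}+\kappa D\ge\ip u\theta$.

If $D\le rg/10$, then the rounded blocks of $y$ and $y'$ agree outside a set
$R$ of size at most $r$. By (T3) no entry was clipped, so
$\|y_{-R}-y'_{-R}\|\le1$. Hence
$\|\hat\theta_{-R}(y)-\hat\theta_{-R}(y')\|\le\sqrt{2/N}\le\zeta$. Applying
(T2) to both pairs gives $\ip u{\theta'}\ge\ip u\theta-3\zeta$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
The queries are $(q_u)_{u\in U}$, and the dataset is $\Enc(y)$ with $y$ drawn
from~\eqref{eq:model}. Put $\alpha=\zeta/(\kappa n)$.

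Let $\M$ be $(\eps,\delta)$-DP, and let $(a_u)$ be its answers. Define
$\tilde\theta$ to be the minimizer of
$\max_{u\in U}|\kappa n\,a_u-\ip u{\tilde\theta}|$ that has least norm. By
group privacy, $\tilde\theta$ is $(\lambda,\delta_0)$-DP with respect to the
blocks of $y$, where $\delta_0=\lambda e^\lambda\delta/\eps$.

Suppose that $(\theta,y)$ is typical and that every answer has error at most
$\alpha$. By Lemma~\ref{lem:extension}, $|\kappa n\,a_u-\ip u\theta|\le4\zeta$
for all $u$. Hence $|\ip u{\tilde\theta-\theta}|\le8\zeta$ for all $u$,
and~\eqref{eq:net} gives
\[
\|\tilde\theta-\theta\|\le16\zeta\sqrt{K/\ell}=s\sqrt K/64 .
\]
By Theorem~\ref{thm:estimation} and Lemma~\ref{lem:typical}, the mechanism
achieves error $\alpha$ with probability at most
$400\delta_0+2e^{-N}+k^{-2}\le400\delta_0+1/k$.

It remains to bound $\alpha$ from below. From~\eqref{eq:r} and
$g/n\ge1/(2N)$,
\[
\alpha=\frac{rg}{140\cdot1024\cdot n}
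=\Omega\Big(\frac{\zeta}{\ln(1/\zeta)}\Big).
\]
Moreover, $g\ge\lambda/(2\eps)$, $m\ge gd/(24\ln(nd))$, and $N\le n/g$.
Therefore
\[
\frac{m\ell}{\lambda N}\ge\frac{\lambda\,d\,\ell}{96\,\eps^2\,n\ln(nd)} .
\]
Since $s^2\ell=\min\{m\ell/(400\lambda N),1\}$, we get $\zeta=\Omega(\psi)$,
and so $\alpha=\Omega(\psi/\ln(e/\psi))$.
\end{proof}

\section{A Matching Mechanism}

In this section we prove Theorem~\ref{thm:upper}. Put $L=\ln(\eps/\delta)\ge1$
and $\Lambda=\ln(4kh/\beta)$. If $\Lambda L>h$, the claimed error exceeds $1$,
and it suffices to evaluate each query on a fixed dataset. So assume that
$\Lambda L\le h$. Define
\[
t_j=2^j\ln2,\qquad\tau_j=e^{-t_j},\qquad
w_j=\frac{80\sqrt{hL\,t_j}}{\eps},\qquad\eta_j=\frac{6t_j}{w_j}.
\]
Thus $\tau_0=1/2$ and $\tau_{j+1}=\tau_j^2$. Let $J$ be the least index with
$t_J\ge\Lambda$, so that $t_J\le2\Lambda$.

The mechanism holds the dataset $x$. It maintains a probability distribution
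$\pi$ on $\X^n$, which is initially uniform. Its only access to $x$ is through
the following test.

\begin{framed}
\centerline{$\mathsf{Test}(f,b_0)$}
\smallskip
\noindent\textbf{Input:} a $1$-sensitive function $f$ and a number $b_0$ with
$\pi(f>b_0)\le1/2$.\\
Define $b_{i+1}=b_i+2w_i$ for $i=0,\dots,J$.\\
Let the \emph{level} $j$ be the least $j<J$ with $\pi(f>b_{j+1})>\tau_j^2$, or
$J$ if there is none.\\
Raise an alarm with probability $1/\big(1+e^{-\eta_j(f(x)-b_j-w_j)}\big)$.\\
\hspace*{1em}\textbf{Alarm:} multiply $\pi$ by $1/\tau_j$ on $\{f>b_j\}$, and
renormalize.\\
\hspace*{1em}\textbf{Trim} (no alarm, $j<J$): multiply $\pi$ by $1/2$ on
$\{f>b_{j+1}\}$, and renormalize.\\
\hspace*{1em}\textbf{Pass} (no alarm, $j=J$): leave $\pi$ unchanged.
\end{framed}

Given a query $q$, the mechanism sets $f=nq$ and proceeds in rounds. In each
round it computes a median $b$ of $f$ under $\pi$ and runs
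$\mathsf{Test}(f,b)$. If that test passes, it runs $\mathsf{Test}(-f,-b)$. If
both pass, it answers $b/n$. Otherwise it starts a new round.

An alarm at level $j$ \emph{costs} $t_j$. The mechanism aborts as soon as the
total cost exceeds $5h$, or the number of tests exceeds $T=2k+24h/\tau_J$.

\subsection{Accuracy}

\begin{lemma}\label{lem:acc}
With probability at least $1-\beta$, the mechanism does not abort and all its
answers have error at most $800\sqrt{h\Lambda L}/(\eps n)$.
\end{lemma}

\begin{proof}
Consider a test at level $j$, and write $\tau=\tau_j$. The choice of level
ensures that $\pi(f>b_j)\le\tau$. If $f(x)\le b_j$, an alarm has probability
at most $\tau^6$. If $f(x)>b_{j+1}$, the absence of an alarm has probability
at most $\tau^6$. At level $J$, we call these two unlikely outcomes
\emph{mistakes}. Since $\tau_J\le\beta/(4kh)$, the probability of any mistake
is at most $(T+1)\tau_J^6\le\beta/2$.

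Let $S$ be a counter that starts at $0$, gains $t_j/5$ for each alarm at level
$j$, and gains $\tau_j^2/4$ for each trim at level $j$. Let $\Psi=e^S/\pi(x)$
until the first mistake, and $\Psi=0$ from then on. We claim that $\Psi$ is a
supermartingale.

The normalizing constant is at most $2-\tau$ after an alarm, and at most
$1-\tau^2/2$ after a trim. Since $\tau\le1/2$, a test multiplies $\Psi$ by at
most
\[
\begin{array}{ll}
(2-\tau)\tau^{4/5}\le0.87&\text{for an alarm with }f(x)>b_j,\\[2pt]
2\tau^{-1/5}&\text{for an alarm with }f(x)\le b_j,\\[2pt]
(1-\tau^2/2)e^{\tau^2/4}\le1-\tau^2/5\quad
&\text{for a trim with }f(x)\le b_{j+1},\\[2pt]
2&\text{for a trim with }f(x)>b_{j+1}.
\end{array}
\]
Suppose first that $j<J$. If $f(x)\le b_j$, the expected factor is at most
$2\tau^{29/5}+1-\tau^2/5\le1$. If $b_j<f(x)\le b_{j+1}$, both possible factors
are at most $1$. If $f(x)>b_{j+1}$, the expected factor is at most
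$0.87+2\tau^6\le1$. At level $J$, the factor is $1$ for a correct pass, at
most $0.87$ for a correct alarm, and $0$ for a mistake. This proves the claim.

Initially $\Psi=|\X|^n=e^h\beta/2$. By the maximal inequality for nonnegative
supermartingales, $\Psi$ never exceeds $e^h$, except with probability
$\beta/2$. Suppose that this holds and that there is no mistake. Since
$\pi(x)\le1$, we have $S\le h$ at all times.

The total cost is then at most $5h$. There are at most $8h$ alarms and at most
$4h/\tau_J$ trims. Every round has at most two tests and ends with an alarm, a
trim, or an answer. So there are at most $T$ tests, and the mechanism does not
abort. Finally, when both tests in a round pass without a mistake,
\[
|f(x)-b|\le2\sum_{j=0}^Jw_j\le7w_J\le800\sqrt{h\Lambda L}/\eps .\qedhere
\]
\end{proof}

\subsection{Privacy}

\begin{lemma}\label{lem:priv}
The mechanism is $(\eps,\delta)$-DP.
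\end{lemma}

\begin{proof}
Fix neighboring datasets $x,x'$, and fix the analyst's coins. The transcript
is then determined by the bits that record which tests raise alarms. Let
$\mathcal L$ be the logarithm of the ratio of the probabilities of this bit
sequence under $x$ and under $x'$. All expectations below are taken under $x$.
Put $\phi=2L/\eps\ge1$. Since $\Lambda L\le h$, we have $\phi\eta_j\le1/2$ for
all $j\le J$.

Condition on the history before a test at level $j$. Let $I$ indicate an
alarm, and let $p$ be its probability under $x$. Under $x'$, the log-odds of
an alarm are shifted by some $a$ with $|a|\le\eta_j$. The test therefore adds
$\mathcal L_0=\ln(1-p+pe^a)-aI$ to $\mathcal L$. With $z=\phi(e^a-1)$,
\[
\E\big[e^{\phi\mathcal L_0-6\phi^2\eta_j^2I}\big]
=(1-p+pe^a)^\phi\big(1-p+pe^{-\phi a-6\phi^2\eta_j^2}\big)
\le\exp\Big(p\big(z+e^{-\phi a-6\phi^2\eta_j^2}-1\big)\Big).
\]
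We have $|z|\le1.3\,\phi\eta_j\le0.65$ and $z\le\phi a+\phi\eta_j^2$. Hence
$\ln(1-z)\ge-z-2z^2\ge-\phi a-6\phi^2\eta_j^2$, and the expectation above is
at most $1$.

On every run, the alarms cost at most $5h+t_J\le7h$ in total. Since
$\eta_j^2=36\eps^2t_j/(6400hL)$, the sum of $6\phi^2\eta_j^2$ over all alarms
is at most $L$. Multiplying the conditional bounds gives
$\E[e^{\phi\mathcal L}]\le e^L$. For any event $E$, it follows that
\[
\PP_x[E]-e^\eps\,\PP_{x'}[E]\le\E\big[(1-e^{\eps-\mathcal L})_+\big]
\le\E\big[(\mathcal L-\eps)_+\big]
\le\frac{\E[e^{\phi(\mathcal L-\eps)}]}{\phi}\le\eps e^{-L}=\delta .\qedhere
\]
\end{proof}

Lemmas~\ref{lem:acc} and~\ref{lem:priv} prove Theorem~\ref{thm:upper}.

\section{Applications}\label{sec:apps}

\subsection{Total Variation Stability}

An algorithm is \emph{$\gamma$-TV stable} if its outputs on neighboring
datasets are within $\gamma$ in total variation distance~\cite{BNSSSU16}.
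Under this weak notion, subsampling answers $k$ statistical queries from
$O(\log(k)/(\alpha^2\gamma))$ rows, whatever the size of the universe.
Low-sensitivity queries remain expensive.

\begin{corollary}[Theorems~\ref{thm:lower} and~\ref{thm:upper}]
Let $\gamma\le10^{-4}$, and assume~\eqref{eq:side} with $\eps=10^4\gamma$ and
$\lambda=1$. The optimal worst-case error with which a $\gamma$-TV stable
mechanism can answer $k$ low-sensitivity queries, with probability $2/3$, is
\[
\min\left\{1,\ \frac1\gamma\sqrt{\frac{d\log k}{n}}\right\},
\]
up to a factor of $O(\log^{3/2}(nd))$.
\end{corollary}

\begin{proof}
A $\gamma$-TV stable mechanism is $(10^4\gamma,\gamma)$-DP. So
Theorem~\ref{thm:lower} applies, with probability of success at most
$0.11+1/k$. Conversely, an $(\eps,\delta)$-DP mechanism is
$(\eps+\delta)$-TV stable. Apply Theorem~\ref{thm:upper} with $\eps=\gamma/2$
and $\delta=\eps/e$.
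\end{proof}

\subsection{Stable Mechanisms for Adaptive Data Analysis}

The main transfer theorem of~\cite[Theorem 3.4]{BNSSSU16} says the following
about low-sensitivity queries, for $\alpha,\beta\in(0,0.1)$. Suppose that a
mechanism is $(\alpha/64,\alpha\beta/32)$-DP, and that it has error at most
$\alpha/8$ on its sample with probability $1-\alpha\beta/16$. Then it has
error at most $\alpha$ on the population with probability $1-\beta$. Our
mechanism satisfies these hypotheses for the following value of $n$.

\begin{corollary}[Theorem~\ref{thm:upper} and~\cite{BNSSSU16}]
For constant $\beta$, there is a mechanism that answers $k$ adaptively chosen
low-sensitivity queries to within $\alpha$ of their population values, with
probability $1-\beta$, given $n=\tilde O(d\log(k)/\alpha^4)$ samples.
\end{corollary}

This is the best that the transfer theorem can give. Let $\beta$ be a small
constant, and apply Theorem~\ref{thm:lower} with $\eps=\alpha/64$ and
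$\lambda=1$. In the range~\eqref{eq:side}, every mechanism that satisfies the
two hypotheses needs $n=\tilde\Omega(d\log(k)/\alpha^4)$.

A bound with $\alpha^3$ in place of $\alpha^4$ is stated
in~\cite[Corollary 6.2]{BNSSSU16}, as a consequence of the transfer theorem
and the median mechanism. Our lower bound shows that, for small $\alpha$, no
choice of mechanism yields that exponent by this route. It does not exclude a
mechanism that attains it for some other reason.

\end{document}
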